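# Bayes-Optimal Tuning of Many-Level Categorical Hyper-parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for hyper-parameter optimization are guaranteed to find stationary points. Such a guarantee does not say whether another tuner could find a better configuration with the same budget. We answer this question for $d$ categorical hyper-parameters with a large number $\kappa$ of levels each. The validation score is drawn from a known Gaussian functional-ANOVA prior, which need not be isotropic, but in which no hyper-parameter or small group dominates. We give a combinatorial formula that bounds the expected score of **every** adaptive tuner with $N$ trainings, up to an error $o(\sqrt{d\log\kappa})$ as $\kappa\to\infty$. A tuner that samples from the stochastic relaxation and freezes the hyper-parameters in stages attains this bound to any fixed accuracy. It uses $\kappa^{O(1)}N\log(2N)$ trainings and unrestricted computation. For $\kappa\to\infty$ with $\kappa=d^{o(1)}$, we deduce exactly which isotropic polynomial priors reward curvature. In the same regime, for the weighted Hamming kernel with bounded weights, tuning by main effects in order of importance is asymptotically optimal at every budget $d^\alpha$ with $1<\alpha<3$.

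## 1 Introduction

Categorical hyper-parameters, such as the loss, the regularizer or the operation in each layer, have no hyper-gradients. Stochastic relaxation places a distribution $p_\theta$ on configurations and optimizes the expected validation score $\mathcal J(\theta)$. Shen et al. [1] apply cubic regularization to $\mathcal J$ and reach an $\epsilon$-second-order stationary point with $\tilde O(\epsilon^{-3.5})$ trainings. In their experiments, this beats first-order relaxation, random search and Bayesian optimization.

Stationarity cannot explain that comparison, which concerns the score reached with a given number of trained models. How high a score can any tuner reach with $N$ trainings, and does curvature help to reach it? Without assumptions, a good configuration can hide anywhere. We therefore study the question under the Gaussian priors used by Bayesian optimization.

Our results assume that $\kappa$ is large and that the variance of the prior is spread over the hyper-parameters (Assumption 3.3). Only trainings are charged. The contributions are as follows.

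- We bound the expected score of all adaptive tuners, for every $d$ and $N$. The bound expresses one rule: an interaction can be exploited only if its variance, given the hyper-parameters already frozen, is at least about $1/N$.
- We attain the bound with a bounded number of sampling rounds, at a budget larger by a factor $\kappa^{O(1)}\log(2N)$.
- For $\kappa=d^{o(1)}$, we characterize the isotropic polynomial priors under which Hessians of the relaxation improve on gradients. For the weighted Hamming kernel they do not, and we find the optimal order of tuning.

## 2 Related Works

### 2.1 Hyper-parameter Optimization

In the closely related setting of policy optimization, variance reduction improves the rate of [1] to $\tilde O(\epsilon^{-3})$ [2], again for stationarity. Functional ANOVA is a standard description of hyper-parameter importance [3], and weighted Hamming kernels are standard for categorical inputs [4]. Regret bounds such as [5] become informative once the whole function can be learned approximately. Our results also cover much smaller budgets.

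### 2.2 Optimization of Gaussian Fields

For isotropic fields on the sphere and the binary cube, incremental algorithms reach an explicit threshold [7; 8]. For even models, Huang and Sellke [9] show that Lipschitz algorithms cannot pass it. Benning and Döring [6] describe gradient-span algorithms run for a fixed number of steps. Addario-Berry and Maillard [10] find the query threshold of a Gaussian model on a tree.

Several of our ingredients have precedents. Proposition 3.1 is a non-asymptotic form of the ground-state formula for the model of Bolthausen and Kistler [11]. The ratio $2\sqrt2/3$ in Section 4.1 also appears for greedy submatrix search [12]. Our test for when a hyper-parameter has been decided adapts blockwise density from communication complexity [13]. Averaging over nearly orthogonal replicas to improve concentration is due to Subag [14], and is related to the argument of [9]. We control selection bias by relative entropy as in [15].

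## 3 Methodology

### 3.1 Problem Formulation

A configuration is $z\in[\kappa]^d$. Its validation score, to be maximized, is
$$H(z)=\sum_{A\subseteq[d]}\sqrt{w_A}\,G_{A,z_A},\qquad w_A\ge0,\qquad \sum_Aw_A\le1. \tag{1}$$
The $G_{A,a}$, for $a\in[\kappa]^A$, are independent standard Gaussians. We call $A$ a *term* and $w_A$ its *weight*. The weights are known. We write $H(z)=\langle G,\phi(z)\rangle$, where $\phi(z)=\sum_A\sqrt{w_A}\,e_{A,z_A}$ and the $e_{A,a}$ are orthonormal.

Training at $z$ returns $H(z)$ plus independent centered Gaussian noise of a fixed variance in $[0,1]$. The noise models an inexact lower-level solution. A *tuner* adaptively trains at most $N$ configurations, possibly using randomness, and outputs any configuration $\hat z$. The Bayes-optimal score is
$$V(N)=\sup_{\text{tuners}}\mathbb E\,H(\hat z).$$
Its natural scale is $\sigma=\sqrt{d\log\kappa}$.

*Example 1: Weighted Hamming kernel.* Let $\omega_i\ge0$ be the importance of hyper-parameter $i$. The covariance $\exp(-\frac1d\sum_i\omega_i\mathbf 1[z_i\ne z_i'])$ arises from $w_A=\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i)$, where $p_i=1-e^{-\omega_i/d}$.

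*Example 2: Isotropic polynomial priors.* Fix a polynomial $\xi(q)=\sum_pc_pq^p$ with $c_p\ge0$ and $\xi(1)\le1$, and let $w_A=c_{|A|}/\binom d{|A|}$. Two configurations that agree on a fraction $q$ of the coordinates have covariance $\xi(q)+O(1/d)$.

### 3.2 Proposed Method

Suppose the coordinates in $D$ are frozen. For nonempty $B\subseteq D^c$, the terms with $A\setminus D=B$ merge into one table indexed by $z_B$. We call it the *effect of $B$ given $D$*. Its entries are independent Gaussians of variance
$$w(B\mid D)=\sum_{A:\,A\setminus D=B}w_A .$$

A *plan* is an ordered partition $S_1,\dots,S_L$ of $[d]$ into blocks. Put $D_j=S_1\cup\dots\cup S_{j-1}$. Each nonempty term belongs to the last block $S_j$ that it meets, and hence to one effect $B\subseteq S_j$ given $D_j$. This effect is *visible* if $w(B\mid D_j)\ge1/N$, and *faint* otherwise.

Divide the variance of each visible effect $B$ into nonnegative shares among the members of $B$. The *load* $\ell_i$ is the total received by $i$. Define
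$$\Phi(N)=\max_{\text{plans, shares}}\ \sum_{i=1}^d\sqrt{\ell_i}\ \le\ \sqrt d. \tag{2}$$
Large blocks let the loads be equalized. Small blocks merge weak interactions into visible effects.

The first proposition evaluates a single block. Let $m_\kappa\sim\sqrt{2\log\kappa}$ be the expected maximum of $\kappa$ independent standard Gaussians.

**Proposition 3.1.** *Let $f(y)=\sum_{\emptyset\ne B\subseteq S}\sqrt{u_B}\,G_{B,y_B}$. Let $\Phi_S$ be the maximum of $\sum_{i\in S}\sqrt{\ell_i}$ over all divisions of the variances $u_B$. Then*
$$m_\kappa\Phi_S\le\mathbb E\max_yf(y)\le\sqrt{2\log\kappa}\,\Phi_S .$$

The second proposition relates effects to derivatives. Freeze $z_D$, use the softmax relaxation of [1] on $D^c$, and set all logits to zero. For a family $\mathcal B$ of effects given $D$, put
$$\chi_y(z)=\sum_{B\in\mathcal B}\prod_{i\in B}\big(\kappa\mathbf 1[z_i=y_i]-1\big).$$
By the score-function identity, $\mathbb E_z[\chi_y(z)H(z)]=\sum_{B\in\mathcal B}\kappa^{|B|}\partial_B\mathcal J(0)$, where $\partial_B$ differentiates once in each logit $\theta_{i,y_i}$ with $i\in B$. Write the sum of the effects in $\mathcal B$ at $y$ as $\langle G,\psi(y)\rangle$.

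**Proposition 3.2.** *We have $\|\mathbb E_z[\chi_y(z)\phi(z)]-\psi(y)\|^2\le\kappa^{-1}\sum_A|A|w_A$.*

Thus, up to a small error, effects with $|B|=1$ are rescaled gradient entries of $\mathcal J$, and those with $|B|=2$ are rescaled Hessian entries. Both proofs are in Appendix A. Algorithm 1 estimates the effects by ridge regression, one block at a time.

---

**Algorithm 1** Staged tuning by stochastic relaxation.

**Input:** a plan, families $\mathcal B_j$ of effects in $S_j$ with vectors $\psi_j(y)$, and parameters $K,\lambda,\beta$.

For $j=1,\dots,L$:

1. Draw $z^1,\dots,z^K$ with the frozen values on $D_j$ and independent uniform levels elsewhere. Put $\hat\Sigma=\frac1K\sum_k\phi(z^k)\phi(z^k)^\top$, and let $\Sigma$ be its mean. Redraw until $\hat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$. This step needs no training.
2. Train the $K$ configurations and obtain scores $Y_k$.
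3. Set $\hat G=(\hat\Sigma+\lambda I)^{-1}\frac1K\sum_kY_k\phi(z^k)$ and $\hat f_j(y)=\langle\hat G,\psi_j(y)\rangle$.
4. Freeze $S_j$ at a value $y$ drawn with probability proportional to $e^{\beta\hat f_j(y)}$.

**Return** the frozen configuration.

---

Step 4 factorizes over coordinates when all effects have $|B|=1$. In general it may take exponential time.

### 3.3 Theoretical Analysis

**Assumption 3.3.** The prior is *$(\Lambda,\eta)$-regular*:

(i) No hyper-parameter dominates: $\sum_{A\ni i}w_A\le\Lambda/d$ for all $i$.

(ii) Small groups have little internal interaction: $\sum_{A:\,|A\cap S|\ge2}w_A\le\Lambda(|S|/d)^2+\eta$ for all $S\subseteq[d]$.

Example 2, and Example 1 with bounded $\omega_i$, satisfy this with $\eta=0$. The assumption also allows sparse priors, such as equal pairwise interactions along a good expander of large degree.

**Theorem 3.4.** *For all $\Lambda\ge1$ and $\epsilon>0$ there are $\eta>0$, $\kappa_0$ and $C$ such that the following hold for all $d\ge1$, $\kappa\ge\kappa_0$, $N\ge1$ and every $(\Lambda,\eta)$-regular prior.*

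*(i) Every tuner with $N$ trainings satisfies*
$$\mathbb E\,H(\hat z)\le\sqrt{2\log\kappa}\;\Phi(N)+\epsilon\sqrt{d\log\kappa}.$$
*This remains true if each training is replaced by an exact measurement of an arbitrary linear functional of $G$.*

*(ii) With suitable inputs, Algorithm 1 uses at most $C$ rounds and $\kappa^CN\log(2N)$ trainings, and achieves*
$$\mathbb E\,H(\hat z)\ge\sqrt{2\log\kappa}\;\Phi(N)-\epsilon\sqrt{d\log\kappa}.$$

The proof is in Appendix B. For (i), we extract a plan from an arbitrary tuner by recording when groups of its output coordinates become predictable from the transcript. We then rule out two ways of beating that plan.

- *Looking ahead.* A tuner could choose early coordinates so as to improve later ones. But while the later ones are unpredictable, many nearly disjoint completions must be equally good, and the early choice cannot improve all of them (Lemma B.5).
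- *Aggregating faint effects.* One measurement involves many faint effects at once. But $N$ measurements capture almost none of their variance at an unpredictable configuration (Lemmas B.3 and B.6).

**Comparison with existing works.** The guarantees in [1; 2] concern stationarity of $\mathcal J$, whereas Theorem 3.4 concerns the returned score. The sharp results in [6; 8; 9] restrict the algorithm and treat isotropic fields, and [10] treats a tree. Here the tuner is unrestricted and each interaction has its own variance. In exchange, we need $\kappa$ to be large.

## 4 Applications

In this section $d\to\infty$, $\kappa\to\infty$ and $\kappa=d^{o(1)}$. The proofs are in Appendix C.

Call the priors *dense* if $\sum_{A\supseteq B}w_A\le(\Lambda/d)^{|B|}$ for all $B$, with $\Lambda\ge1$ fixed. Define $\Phi_k$ as in (2), with "visible" replaced by "$|B|\le k$". It corresponds to using derivatives of $\mathcal J$ up to order $k$.

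**Corollary 4.1.** *For dense priors, an integer $k\ge1$ and $k<\alpha<k+1$,*
$$V(d^\alpha)=\sqrt{2\log\kappa}\,\big(\Phi_k+o(\sqrt d)\big).$$

### 4.1 When Curvature Helps

**Corollary 4.2.** *In Example 2, for $k<\alpha<k+1$, the ratio $V(d^\alpha)/\sqrt{2d\log\kappa}$ converges to*
$$a_k=\sup_{0=q_0<\dots<q_L=1}\ \sum_{j=0}^{L-1}\Big(\Delta_j\sum_{l=1}^k\frac{\xi^{(l)}(q_j)}{l!}\Delta_j^l\Big)^{1/2},\qquad\Delta_j=q_{j+1}-q_j .$$
*We have $a_1=\int_0^1\sqrt{\xi'}$. Moreover, $a_2>a_1$ if and only if some interval $[q,q+\Delta]\subseteq[0,1]$ satisfies*
$$\Delta\sqrt{\xi'(q)+\tfrac12\xi''(q)\Delta}>\int_q^{q+\Delta}\sqrt{\xi'} . \tag{3}$$
*If $\sqrt{\xi'}$ is convex, then $a_2=a_1$. If $\xi$ has degree at least two, then $a_3>a_1$.*

For purely pairwise interactions, $\xi(q)=q^2$, we get $a_1=2\sqrt2/3$ and $a_2=1$. Hessians then beat every tuner whose budget exponent is below two. For $\xi(q)=q^p$ with $p\ge3$, Hessians give no leading-order gain, but third derivatives do.

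### 4.2 The Weighted Hamming Kernel

**Corollary 4.3.** *In Example 1, suppose $\Lambda\ge\omega_1\ge\dots\ge\omega_d\ge0$. For every $1<\alpha<3$,*
$$V(d^\alpha)=\sqrt{\frac{2\log\kappa}{d}}\ \sum_{i=1}^d\sqrt{\omega_i}\,\exp\Big(-\frac1{2d}\sum_{j\ge i}\omega_j\Big)+o(\sigma).$$
*This value is attained by freezing the hyper-parameters in decreasing order of importance, using only effects with $|B|=1$.*

So, under this standard kernel, no acquisition function improves the leading term of first-order staged tuning at any budget exponent below three.

## 5 Conclusion

For regular Gaussian priors on many-level categorical spaces, formula (2) gives the leading term of the Bayes-optimal score, with the budget determined up to a factor $\kappa^{O(1)}\log(2N)$. It also prescribes which hyper-parameters to tune together, in which order, and with which derivatives. The result does not give the constant for a fixed small alphabet such as binary masks. It does not cover priors made of many small independent clusters, and its budget factor is significant when $\kappa$ is a power of $d$.

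## A Proof

We use three standard facts throughout.

- A maximum of jointly Gaussian variables with variances at most $v$ is sub-Gaussian about its mean, with variance proxy $v$.
- The maximum of $n$ centered sub-Gaussian variables with proxy $v$ has mean at most $\sqrt{2v\log n}$.
- Passing from $\mathbb P$ to $\mathbb Q$ changes the mean of a $\mathbb P$-sub-Gaussian variable with proxy $v$ by at most $\sqrt{2v\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$.

### A.1 Proposition 3.1

*Proof.* Take optimal shares. If $y$ and $y'$ differ exactly on $T$, then
$$\mathbb E(f(y)-f(y'))^2=2\sum_{B\cap T\ne\emptyset}u_B\ge2\sum_{i\in T}\ell_i .$$
The Sudakov–Fernique comparison with $\sum_i\sqrt{\ell_i}\,G'_{i,y_i}$ gives the lower bound.

By optimality, each $B$ gives positive shares only to its members of least load. In particular, coordinates of load zero do not affect $f$. Group the others into sets $E_1,\dots,E_m$ with loads $\lambda_1>\dots>\lambda_m>0$. Let $f_l$ collect the summands whose least loaded members lie in $E_l$. It has variance $|E_l|\lambda_l$ and depends only on the coordinates in $E_1\cup\dots\cup E_l$.

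Let $X_l$ be the maximum of $f_l+\dots+f_m$ over the coordinates in $E_l\cup\dots\cup E_m$, with $X_{m+1}=0$. Its law does not depend on the values of the other coordinates. Put $\beta_l=\sqrt{2\log\kappa/\lambda_l}$. Bound the maximum over the coordinates in $E_l$ by a sum, and use the independence of $f_l$ and $X_{l+1}$. This gives
$$\beta_l^{-1}\log\mathbb Ee^{\beta_lX_l}\le|E_l|\sqrt{2\lambda_l\log\kappa}+\beta_l^{-1}\log\mathbb Ee^{\beta_lX_{l+1}} .$$
For $l<m$, the last term can only increase when $\beta_l$ is replaced by $\beta_{l+1}>\beta_l$. Iterating and applying Jensen's inequality gives the upper bound. ∎

### A.2 Proposition 3.2

*Proof.* Extend $y$ arbitrarily to $D^c$, and let $\bar e=\kappa^{-1}(1,\dots,1)\in\mathbb R^\kappa$. Consider a term $A$, and put $B'=A\setminus D$. Omitting the frozen coordinates and the factor $\sqrt{w_A}$, its feature is $\bigotimes_{i\in B'}e_{z_i}$.

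The expectation of this feature times $\prod_{i\in B}(\kappa\mathbf 1[z_i=y_i]-1)$ is zero unless $B\subseteq B'$. In that case it is
$$t_B=\bigotimes_{i\in B}(e_{y_i}-\bar e)\otimes\bigotimes_{i\in B'\setminus B}\bar e .$$
The $t_B$ are orthogonal and sum to $\bigotimes_{i\in B'}e_{y_i}$. The top component $t_{B'}$ occurs in both compared vectors or in neither. So this term contributes at most $w_A(1-(1-1/\kappa)^{|B'|})\le w_A|A|/\kappa$ to the squared distance. ∎

## B Proofs for the Main Theorem

We prove Theorem 3.4 with error $O(\epsilon)\sigma$, which suffices after rescaling $\epsilon$. Assume $\epsilon<1$ and set
$$\delta=\frac{\epsilon^2}{2\Lambda},\qquad L_0=\lceil2/\delta\rceil+2,\qquad\eta=\frac{\epsilon^2}{L_0},\qquad r_0=\lceil\Lambda/\epsilon^2\rceil,\qquad\gamma=\frac{\epsilon}{L_0}.$$
Three more constants $h$, $R$ and $\kappa_0$ will be chosen sufficiently large, in that order. None depends on $d$, $N$ or the weights.

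### B.1 Preliminary Lemmas

**Lemma B.1.** *Let $N\ge d/\epsilon^2$, and take a plan with at most $L_0$ blocks. The following terms have total weight at most $4\epsilon^2$: those with $|A|>r_0$, those with at least two members in one block of size at most $2\delta d$, and those in faint effects with $|B|=1$.*

*Proof.* Assumption 3.3(i) gives $\sum_A|A|w_A\le\Lambda$. The three weights are therefore at most $\Lambda/r_0$, $2\Lambda\delta+L_0\eta$ and $d/N$. ∎

Let $z$ be a random configuration on a subset of $[d]$. Call it *$R$-diffuse* if every assignment of levels to at least $d/R$ coordinates has probability at most $e^{-Rd}$. Let $x$ be its one-hot encoding, with blocks $x_i=e_{z_i}\in\mathbb R^\kappa$, so that $\|x\|^2\le d$. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma B.2.** *Fix $c>0$. If $z$ is $R$-diffuse and $U$ is a random subspace with $\dim U\le cd$ and $I(z;U)\le cd$, then $\mathbb E\|P_Ux\|^2/d\to0$ as $R\to\infty$, uniformly in all other data.*

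*Proof.* Fix $\tau>0$, and first let $U$ be deterministic. Take a $\frac12$-net of its unit sphere, of size at most $5^{cd}$. If $\|P_Ux\|\ge4\tau\sqrt d$, some net point $v$ has $\langle v,x\rangle\ge2\tau\sqrt d$.

Coordinates with $v_{i,z_i}<\tau/\sqrt d$ contribute at most $\tau\sqrt d$. By Cauchy–Schwarz, at least $\tau^2d$ coordinates therefore have $v_{i,z_i}\ge\tau/\sqrt d$. The vector $v$ has at most $d/\tau^2$ entries this large. So $z$ extends one of at most $5^{cd}2^{d/\tau^2}$ fixed assignments, each to at least $\tau^2d$ coordinates. For large $R$, this has probability at most $e^{-Rd/2}$.

For random $U$, compare the joint law of $(z,U)$ with the product law. Data processing gives
$$\mathbb P\big(\|P_Ux\|\ge4\tau\sqrt d\big)\le\frac{cd+\log2}{Rd/2}.$$
Hence $\mathbb E\|P_Ux\|^2/d\le16\tau^2+2(c+1)/R$. ∎

The next lemma is the main step. Given deterministic weights $u_B$ on sets of size $r$, and an orthogonal projection $\Pi$, put
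$$\psi(z)=\sum_B\sqrt{u_B}\,e_{B,z_B},\qquad\operatorname{cost}(\Pi)=\sum_{B,a}u_B\|\Pi e_{B,a}\|^2 .$$
Note that $\operatorname{cost}(\Pi)\le\operatorname{rank}(\Pi)\max_Bu_B$.

**Lemma B.3.** *Fix $r\ge1$ and $c>0$. Suppose $\sum_Bu_B\le1$ and $\sum_{B\ni i}u_B\le\Lambda/d$ for all $i$. If $z$ is $R$-diffuse and $\Pi$ is a random projection with $I(z;\Pi)\le cd$ and $\mathbb E\operatorname{cost}(\Pi)\le c$, then $\mathbb E\|\Pi\psi(z)\|^2\to0$ as $R\to\infty$. The rate depends only on $r$, $c$ and $\Lambda$.*

*Proof.* We induct on $r$. Fix $\tau\in(0,1)$.

*Step 1: factor out one coordinate.* Write each $B$ as $iB'$, where $i=\min B$ and $B'=B\setminus\{i\}$. Let $u'_{B'}=\sum_iu_{iB'}$, and discard the sets $B'$ of weight zero. The weights $u'$ satisfy the hypotheses. Let $\psi'$ be their feature vector. For $y=(y_{i,b})$, define the linear map
$$M_y\,e_{B',a}=\sum_{i,b}\sqrt{u_{iB'}/u'_{B'}}\;y_{i,b}\,e_{iB',(b,a)} .$$
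The images of distinct basis vectors are orthogonal, with squared norms $\sum_iu_{iB'}\|y_i\|^2/u'_{B'}$. In particular, $M_x$ is an isometry and $\psi=M_x\psi'$.

*Step 2: remove a few directions.* The quadratic form
$$\rho(y)=\sum_{B',a}u'_{B'}\|\Pi M_ye_{B',a}\|^2$$
has trace $\operatorname{cost}(\Pi)$. Let $U$ be the span of its top $\lceil d/\tau^6\rceil$ eigenvectors, or the whole space if there are fewer. For $x'=x-P_Ux$ we have $\rho(x')\le\tau^6\operatorname{cost}(\Pi)$.

Put $n_i=\lceil\|x'_i\|^2\rceil$. Then $\sum_in_i\le2d$, so the vector $(n_i)$ takes at most $8^d$ values. Let $\Gamma$ be the coordinate projection onto those $B'$ with $\sum_iu_{iB'}n_i\le u'_{B'}/\tau^2$. Then $\|M_{x'}\Gamma\|\le1/\tau$, and the other sets $B'$ have total weight at most $2\Lambda\tau^2$.

Let $F=\Pi\psi$, so that $\|F\|\le1$. Decompose
$$\psi=M_x(I-\Gamma)\psi'+M_{P_Ux}\Gamma\psi'+M_{x'}\Gamma\psi' .$$
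Taking the inner product with $F$ gives
$$\|F\|^2\le\tau\sqrt{2\Lambda}+\sqrt{\Lambda/d}\,\|P_Ux\|+\langle F,M_{x'}\Gamma\psi'\rangle. \tag{4}$$

*Step 3: replace $x'$ by a noisy copy.* Let $Y=x'+\tau^3Z$, where $Z$ is an independent standard Gaussian vector, and put $Q=\Pi M_Y\Gamma$. The last term of (4) has the same mean as $\langle F,Q\psi'\rangle$. Since $u_{iB'}\le u'_{B'}$, we have $\mathbb E_Z\|M_Z^\top F\|^2\le1$. Hence $\mathbb E\|Q^\top F\|^2\le2/\tau^2$.

Let $\Pi'$ project onto the eigenvectors of $Q^\top Q$ with eigenvalue above $\tau^2$. Splitting $\psi'$ along $\Pi'$ gives
$$\mathbb E\langle F,Q\psi'\rangle\le\tau+\frac{\sqrt2}{\tau}\big(\mathbb E\|\Pi'\psi'\|^2\big)^{1/2}. \tag{5}$$
Also $\Pi'\preceq\tau^{-2}Q^\top Q$. For the weights $u'$, this implies
$$\mathbb E\operatorname{cost}(\Pi')\le\tau^{-2}\,\mathbb E\rho(Y)\le2c\tau^4 .$$
Finally, $\Pi'$ is a function of $\Pi$, $(n_i)$ and $Y$. The Gaussian channel bound gives
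$$I(z;\Pi')\le cd+d\log8+d/(2\tau^6).$$

If $r=1$, the feature space of $\psi'$ has dimension at most one, and $\|\Pi'\psi'\|^2=\operatorname{cost}(\Pi')$. If $r>1$, the induction hypothesis applies to $\Pi'$. In both cases $\mathbb E\|\Pi'\psi'\|^2\le2c\tau^4$ for large $R$. By (4), (5) and Lemma B.2,
$$\mathbb E\|F\|^2\le(\sqrt{2\Lambda}+1+2\sqrt c)\,\tau+o_R(1).$$
As $\tau$ is arbitrary, the lemma follows. ∎

Now consider a tuner that makes $N$ exact linear measurements. It can simulate the training noise itself. By conditioning on its random seed, we may assume that it is deterministic.

After Gram–Schmidt, its measurements are $g_t=\langle G,T_t\rangle$, where the $T_t$ are mutually orthogonal and each is a unit vector or zero. Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$, and let $\Pi_t$ project onto the span of $T_1,\dots,T_t$. Then $\Pi_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the vector $G$ is Gaussian with mean $\Pi_tG$ and covariance $I-\Pi_t$.

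Let $p_t(D)$ be $\mathbb P(\hat z_D=a\mid\mathcal F_t)$ evaluated at the realized value $a=\hat z_D$. Say that the run is *settled at $(t,D)$* if
$$p_t(D)\ge e^{-3R^2d},\qquad p_t(D\cup S)\le e^{-Rd}p_t(D)\quad\text{for all }S\subseteq D^c\text{ with }|S|\ge d/R. \tag{6}$$

**Lemma B.4.** *Let $R\ge2h$. Suppose the run is settled at $(t,D)$ on an event $\mathcal E$ with $\mathbb P(\mathcal E)>2e^{-hd}$. Then, on an $\mathcal F_t$-measurable event of probability at least $e^{-hd}$, there is a value $a$ such that:*

*(a) $\mathbb P(\hat z_D=a,\ \mathcal E\mid\mathcal F_t)\ge e^{-(3R^2+h)d}$;*

*(b) given $\mathcal F_t$, $\hat z_D=a$ and $\mathcal E$, the configuration $\hat z_{D^c}$ is $(R/2)$-diffuse.*

*Proof.* With probability at least $e^{-hd}$, we have $\mathbb P(\mathcal E\mid\mathcal F_t,\hat z_D)\ge e^{-hd}$. Take a transcript and a value $a$ for which this holds. The first condition in (6) gives (a).

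Consider an assignment to at least $d/R$ further coordinates that has positive probability under the conditioning in (b). By (6), its probability given $\mathcal F_t$ and $\hat z_D=a$ is at most $e^{-Rd}$. Conditioning on $\mathcal E$ multiplies it by at most $e^{hd}$. ∎

For a fixed family $\mathcal A$ of terms, let $H_{\mathcal A}(z)=\langle G,\phi_{\mathcal A}(z)\rangle$ be the corresponding part of (1).

**Lemma B.5.** *Fix $t$ and $D$, and suppose no term of $\mathcal A$ is contained in $D$. Let $\mu=\mathbb E\max_yH_{\mathcal A}(a,y)$, which does not depend on $a\in[\kappa]^D$. For large $R$ and then large $\kappa$,*
$$\mathbb P\big(\text{settled at }(t,D),\ H_{\mathcal A}(\hat z)\ge\mu+\gamma\sigma\big)\le2e^{-hd}.$$

*Proof.* Put $m=\lceil16/\gamma^2\rceil$. Call $y^1,\dots,y^m\in[\kappa]^{D^c}$ *separated* if any two agree on at most $4md/R$ coordinates. Let $X_a$ be the maximum of $\frac1m\sum_lH_{\mathcal A}(a,y^l)$ over separated tuples, and let $X=\max_aX_a$.

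By Assumption 3.3(i), each such average has variance at most $1/m+4m\Lambda/R\le\gamma^2/8$. Since $\mathbb EX_a\le\mu$, we obtain
$$\mathbb EX\le\mu+\gamma\sigma/2. \tag{7}$$

Suppose the lemma fails, and apply Lemma B.4 to the event in its statement. Fix a transcript and a value $a$ as given there, and let $\nu$ be the diffuse law in (b). Draw $y^1,\dots,y^m$ independently from $\nu$. With probability at least $1-m^22^de^{-Rd/2}\ge\frac12$, any two agree on fewer than $2d/R$ coordinates.

Color every (coordinate, level) pair independently and uniformly with one of $m$ colors. Let $\mathcal Y_l$ consist of the configurations in which all but at most $2md/R$ pairs have color $l$. With probability at least $m^{-md}$, for every $l$, all pairs used only by $y^l$ receive color $l$. Hence some coloring satisfies
$$\prod_l\nu(\mathcal Y_l)\ge\tfrac12m^{-md}.$$
Every tuple in $\mathcal Y_1\times\dots\times\mathcal Y_m$ is separated, because a shared pair has the wrong color for at least one of the two configurations.

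By (a), there is a constant $C_1=C_1(R,h,m)$ such that, for each $l$,
$$\mathbb P\Big(\max_{y\in\mathcal Y_l}H_{\mathcal A}(a,y)\ge\mu+\gamma\sigma\ \Big|\ \mathcal F_t\Big)\ge e^{-C_1d}.$$
By Gaussian concentration given $\mathcal F_t$, each of these maxima has conditional mean at least $\mu+\gamma\sigma-\sqrt{2C_1d}$. The same lower bound therefore holds for $\mathbb E[X\mid\mathcal F_t]$, on an event of probability at least $e^{-hd}$.

By (7) and concentration, the mean of $X$ on that event is at most $\mu+\gamma\sigma/2+\sqrt{2hd}$. This is a contradiction for large $\kappa$. ∎

**Lemma B.6.** *Fix $1\le t\le N$ and $D\subseteq D'$. Let $\mathcal A$ consist of the terms in the faint effects $B\subseteq D'\setminus D$ given $D$ with $|B|\le r_0$. For large $R$ and then large $\kappa$,*
$$\mathbb P\big(\text{settled at }(t-1,D)\text{ and }(t,D'),\ H_{\mathcal A}(\hat z)\ge\gamma\sigma\big)\le4e^{-hd}.$$

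*Proof.* Let $\mathcal E$ be the event that the run is settled at $(t-1,D)$ and $\|\Pi_t\phi_{\mathcal A}(\hat z)\|>\gamma/4$. We claim that $\mathbb P(\mathcal E)\le2e^{-hd}$.

Otherwise, Lemma B.4 gives a fixed projection $\Pi_t$, a value $a$, and an $(R/2)$-diffuse $y$ such that $\|\Pi_t\phi_{\mathcal A}(a,y)\|>\gamma/4$ almost surely. The effects with $|B|=r$ contribute $\iota_r\psi_r(y)$ to $\phi_{\mathcal A}(a,y)$. Here $\iota_r$ is an isometry depending on $a$, and $\psi_r$ is as in Lemma B.3, with all weights below $1/N$.

Let $\Pi$ project onto the range of $\iota_r^\top\Pi_t$. It has rank at most $N$, so its cost is at most one. Moreover, $\|\Pi_t\iota_r\psi_r\|\le\|\Pi\psi_r\|$. Summing Lemma B.3 over $r\le r_0$ gives a contradiction for large $R$. This proves the claim.

For fixed $z$, the sum $\langle G,\Pi_t\phi_{\mathcal A}(z)\rangle=\sum_{s\le t}g_s\langle T_s,\phi_{\mathcal A}(z)\rangle$ is a martingale with conditionally Gaussian increments. Its total conditional variance is $\|\Pi_t\phi_{\mathcal A}(z)\|^2$. The probability that the sum reaches $\gamma\sigma/2$ while this variance is at most $\gamma^2/16$ is at most $e^{-2\sigma^2}$. A union bound over $z$ gives $\kappa^{-d}\le e^{-hd}$.

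The remainder $\langle G,(I-\Pi_t)\phi_{\mathcal A}(z)\rangle$ depends on $z$ only through $z_{D'}$. Given $\mathcal F_t$, at most $e^{3R^2d}$ values of $z_{D'}$ can satisfy the first condition in (6). For each, the remainder is a centered Gaussian of variance at most one. One of them reaches $\gamma\sigma/2$ with probability at most
$$e^{3R^2d-\gamma^2\sigma^2/8}\le e^{-hd}. \tag{8}$$
Adding the three probabilities completes the proof. ∎

### B.2 Proof of Theorem 3.4(i)

*Extreme budgets.* If $N<d/\epsilon^2$, then for large $\kappa$,
$$\mathbb EH(\hat z)=\mathbb E\langle\Pi_NG,\phi(\hat z)\rangle\le\sqrt N\le\epsilon\sigma .$$
If $N>2^d/\epsilon^2$, the faint effects of the one-block plan have total variance at most $\epsilon^2$. Proposition 3.1 then gives $\mathbb E\max H\le\sqrt{2\log\kappa}\,\Phi(N)+\sqrt2\epsilon\sigma$. So assume $d/\epsilon^2\le N\le2^d/\epsilon^2$.

*Decided coordinates.* Start with $D=\emptyset$. At each time $t=0,\dots,N$, as long as some $S$ violates the second condition in (6), add the first such $S$ to $D$. Call the resulting set $D(t)$. There are at most $R$ additions in total. Since $p_N\equiv1$, fewer than $d/R$ coordinates lie outside $D(N)$.

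For fixed $D$ and $s\le t$, conditioning on $\mathcal F_t$ gives $\mathbb E[p_s(D)/p_t(D)]\le1$. So, except with probability $(N+1)^22^de^{-Rd}\le\epsilon^2$,
$$p_t(D)\ge e^{-Rd}p_s(D)\qquad\text{for all }s\le t\text{ and all }D.$$
On this event, each addition and each waiting period between additions loses a factor of at most $e^{Rd}$. Thus $p_t(D(t))\ge e^{-(2R+1)Rd}$, and the run is settled at every $(t,D(t))$.

*The plan of a run.* Let $t_0=0$. For as long as it exists, let $t_j$ be the first time at which $|D(t_j)|\ge|D(t_{j-1})|+\delta d$. Let $t_J$ be the last of these times, so $J\le1/\delta$. The successive differences of
$$\emptyset\subseteq D(0)\subseteq D(t_1-1)\subseteq D(t_1)\subseteq\dots\subseteq D(t_J-1)\subseteq D(t_J)\subseteq[d]$$
form a plan with at most $L_0$ blocks, some possibly empty. Call $D(t_j)\setminus D(t_j-1)$ a *jump block*. Apart from $D(0)$ and the jump blocks, every block has size at most $2\delta d$, provided $R\ge1/\delta$.

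The *history* of the run consists of this plan and the times $t_j$. Since $N\le2^d/\epsilon^2$, there are at most $e^{C_2d}$ histories, where $C_2$ depends only on $\epsilon$ and $\Lambda$.

*Bounding the score.* Fix a history, and split the terms into four groups.

1. The terms contained in $D(0)$ contribute at most $\gamma\sigma$, by the argument for (8) with $t=0$.
2. The visible effects of each later block $S$ contribute at most $\sqrt{2\log\kappa}\,\Phi_S+\gamma\sigma$. This follows from Lemma B.5 and Proposition 3.1, since the run is settled at the union of the preceding blocks, at a time specified by the history. The numbers $\Phi_S$ sum to at most $\Phi(N)$.
3. The faint effects with $|B|\le r_0$ in each jump block contribute at most $\gamma\sigma$, by Lemma B.6.
4. The remaining terms have weight at most $4\epsilon^2$, by Lemma B.1. Their maximum over all configurations exceeds $4\epsilon\sigma$ with probability at most $\kappa^{-d}$.

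The probability that the run is settled throughout, has this history, and violates one of these bounds is at most $8L_0e^{-hd}$. Choose $h$ so that the sum over histories is at most $\epsilon^2$. Then choose $R$, and then $\kappa_0$. With probability at least $1-2\epsilon^2$,
$$H(\hat z)\le\sqrt{2\log\kappa}\,\Phi(N)+6\epsilon\sigma .$$
Since $\max_z|H(z)|$ has $L^2$ norm $O(\sigma)$, the exceptional event adds $O(\epsilon)\sigma$ to the expectation. ∎

### B.3 Proof of Theorem 3.4(ii)

If $N<d/\Lambda$, no effect is visible and a uniformly random output suffices. Otherwise, multiplying $N$ by the constant $\Lambda/\epsilon^2$ lets us assume $N\ge d/\epsilon^2$.

*A short plan.* Take a plan and shares attaining $\Phi(N)$. Keep its blocks of size at least $\delta d$. Merge consecutive smaller blocks, closing a group when its size reaches $\delta d$ or when a large block follows. This gives at most $L_0$ blocks, and the merged ones have size at most $2\delta d$.

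Let $\mathcal B_j$ be the visible effects of the new block $j$ with $|B|\le r_0$. Every previously used term can keep its shares, unless it is listed in Lemma B.1 for the new plan. So the loads lose at most $4\epsilon^2$ in total. By Cauchy–Schwarz, $\sum_i\sqrt{\ell_i}$ falls by at most $2\epsilon\sqrt d$. Let $f_j$ be the sum of the effects in $\mathcal B_j$. For fixed frozen values, Proposition 3.1 gives
$$\sum_j\mathbb E\max_yf_j\ge m_\kappa\big(\Phi(N)-2\epsilon\sqrt d\big). \tag{9}$$

*Sampling.* Set
$$\lambda=\frac{\epsilon^6}{L_0^2N\kappa^{r_0}},\qquad K=\big\lceil10\lambda^{-1}\log(16/\lambda)\big\rceil,\qquad\beta=\sigma/\epsilon .$$
Then $L_0K\le\kappa^CN\log(2N)$ for a suitable $C$.

We use the following form of Bernstein's inequality [16, Chapter 7]. Let $X_k$ be independent centered symmetric matrices with $\lambda_{\max}(X_k)\le b$ and $\sum_k\mathbb EX_k^2\preceq W$. For $s\ge\sqrt{\|W\|}+b/3$,
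$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge s\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{s^2/2}{\|W\|+bs/3}\Big).$$

The test in Step 1 always passes if $\|\Sigma\|\le\lambda$. Otherwise, take
$$v_k=(\Sigma+\lambda I)^{-1/2}\phi(z^k),\quad X_k=\frac{\mathbb Ev_kv_k^\top-v_kv_k^\top}{K},\quad b=\frac1K,\quad W=\frac{\mathbb Ev_1v_1^\top}{\lambda K},\quad s=\frac12 .$$
Here $\operatorname{tr}W/\|W\|\le2/\lambda$, so the test fails with probability at most $(8/\lambda)e^{-\lambda K/10}\le\frac12$. By symmetry, the test does not depend on the frozen values. We may therefore fix the accepted samples of the unfrozen coordinates in advance, independently of $G$ and the noise.

*Estimation.* For fixed frozen values, $\hat G-G$ is a centered Gaussian vector. Since $\lambda K\ge1$, its covariance is at most
$$\lambda(\hat\Sigma+\lambda I)^{-1}\preceq2\lambda(\Sigma+\lambda I)^{-1}.$$
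There are at most $N$ visible effects, so $\mathbb E_z\chi_y(z)^2\le N\kappa^{r_0}$. By Cauchy–Schwarz, $\bar\psi=\mathbb E_z[\chi_y(z)\phi(z)]$ satisfies $\bar\psi\bar\psi^\top\preceq N\kappa^{r_0}\Sigma$. With Proposition 3.2, the standard deviation of $\hat f_j(y)-f_j(y)$ is therefore at most
$$\sqrt2\Big(\sqrt{\lambda N\kappa^{r_0}}+\sqrt{\Lambda/\kappa}\Big)\le3\epsilon^3/L_0$$
for large $\kappa$. Let $E_j$ be the maximum of $|\hat f_j-f_j|$ over $y$ and all frozen values. Then $\sum_j\mathbb EE_j\le6\epsilon^3\sigma$.

*Selection.* Compare the algorithm with an ideal one that uses $f_j$ in Step 4. At stage $j$, their log-probabilities differ by at most $2\beta E_j$. So the relative entropy of the actual joint law of $(G,\text{noise},\hat z)$ with respect to the ideal one is at most $12\epsilon^2\sigma^2$.

Let $H_{\rm rest}=H-\sum_jf_j$, and put
$$\Psi=\sum_j\max_yf_j(\hat z_{D_j},y)+H_{\rm rest}(\hat z).$$
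Under the ideal law, each summand uses terms on which no earlier choice depended, and its law does not depend on those choices. The summands are therefore independent. Thus $\Psi$ is sub-Gaussian with proxy one, and its mean is the left side of (9). Under the actual law, its mean is smaller by at most $5\epsilon\sigma$.

Finally, Step 4 falls short of $\max_yf_j$ by at most $|S_j|\log\kappa/\beta+2E_j$ in conditional expectation. Hence
$$\mathbb EH(\hat z)\ge m_\kappa\big(\Phi(N)-2\epsilon\sqrt d\big)-6\epsilon\sigma-12\epsilon^3\sigma .$$
Since $\Phi(N)\le\sqrt d$ and $m_\kappa\ge(1-\epsilon)\sqrt{2\log\kappa}$ for large $\kappa$, the proof is complete. ∎

## C Proofs for the Applications

### C.1 Corollary 4.1

*Proof.* Dense priors are $(\Lambda^2,0)$-regular. For $N=d^\alpha$ and large $d$, every effect with $|B|>k$ is faint. In any plan, the faint effects with $|B|\le k$ have total variance at most $kd^k/N=o(1)$. So $\Phi(d^\alpha)=\Phi_k+o(\sqrt d)$.

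Apply Theorem 3.4(i) at $d^\alpha$, and Theorem 3.4(ii) at $d^{\alpha'}$ for some $\alpha'\in(k,\alpha)$. The latter uses $d^{\alpha'+o(1)}$ trainings. Then let $\epsilon\to0$. ∎

### C.2 Corollary 4.2

*Proof.* The prior is dense. By Appendix B.3, a bounded number of blocks suffices for any fixed accuracy. Consider a block of size $\Delta d$ that follows $qd$ frozen coordinates. Its effects with $|B|\le k$ have total variance
$$\sum_{l=1}^k\xi^{(l)}(q)\Delta^l/l!+O(1/d).$$
Equal loads are feasible by symmetry and optimal by concavity. This gives the formula for $a_k$.

For $k=1$, the sums are left Riemann sums of the nondecreasing function $\sqrt{\xi'}$, so $a_1=\int_0^1\sqrt{\xi'}$. For any $k$, we have $a_k>a_1$ exactly when some single block exceeds the integral over its interval, because the rest of $[0,1]$ can be partitioned finely. For $k=2$, this is (3).

If $\sqrt{\xi'}$ is convex, then
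$$\int_q^{q+\Delta}\sqrt{\xi'}\ \ge\ \Delta\sqrt{\xi'(q+\Delta/2)}\ \ge\ \Delta\sqrt{\xi'(q)+\tfrac12\xi''(q)\Delta},$$
so (3) fails. If $\xi$ has degree at least two, fix $q\in(0,1)$. For $k=3$, Taylor expansion shows that the block value minus the integral is
$$\frac{\xi''(q)^2}{96\,\xi'(q)^{3/2}}\Delta^3+O(\Delta^4),$$
which is positive for small $\Delta$. ∎

### C.3 Corollary 4.3

*Proof.* The prior is dense. Put $u_i=\omega_i/d$ and $u(S)=\sum_{i\in S}u_i$. Then
$$w(B\mid D)=e^{-u(D^c)}\prod_{i\in B}(e^{u_i}-1).$$
For $|B|\le2$, we may replace $e^{u_i}-1$ by $u_i$, at relative error $O(1/d)$.

Consider a block $S$ following $D$. Let $s_{ij}$ be the fraction of the effect $\{i,j\}$ given to $i$, so that $s_{ij}+s_{ji}=1$. Then
$$\sqrt{\ell_i}=e^{-u(D^c)/2}\sqrt{u_i}\Big(1+\sum_{j\in S\setminus\{i\}}s_{ij}u_j\Big)^{1/2}\le e^{-u(D^c)/2}\sqrt{u_i}\Big(1+\frac12\sum_{j\in S\setminus\{i\}}s_{ij}u_j\Big).$$
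The sum of the right sides is linear in the shares. It is largest when each pair is given to its less important member. Applying $1+x\le e^x$, we see that it is at most the value obtained by splitting $S$ into singletons in decreasing order of importance.

So $\Phi_1$ and $\Phi_2$ are both attained, up to $o(\sqrt d)$, by plans of singletons. Such a plan has value
$$\sum_i\sqrt{u_i}\,\exp\Big(-\frac12\sum_{j\text{ not before }i}u_j\Big).$$
For adjacent $i$ and $j$, placing $i$ first is at least as good exactly when $\sqrt{u_j}\,(e^{u_i/2}-1)\ge\sqrt{u_i}\,(e^{u_j/2}-1)$. This holds whenever $u_i\ge u_j$, so decreasing importance is an optimal order.

Corollary 4.1 gives the formula for $\alpha\ne2$, and monotonicity of $V$ covers $\alpha=2$. To attain it, apply Appendix B.3 to this plan. Merging preserves the order, and by Lemma B.1 only the effects with $|B|=1$ need to be kept. ∎
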